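# ON THE EFFORT THAT INEXACT EVALUATIONS CAN SAVE IN CONVEX MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $L$-Lipschitz convex function is to be minimized on the unit ball of $\mathbb R^n$ with tolerance $\varepsilon$. Its value and a subgradient can be computed with any error bound $\delta$ at the price $\delta^{-\gamma}$. A cutting-plane method pays for about $n$ evaluations of full accuracy. We study how much of this price can be saved by varying the accuracy, in the worst case, for large $n$ and $L\ge n\varepsilon$, disregarding logarithmic factors. Nothing can be saved if the accuracy is never lowered. For $\gamma\le2$, nothing can be saved by a deterministic method either. In the same range of $\gamma$, a randomized method that lowers and restores the accuracy divides the price by $n^{\gamma^2/4}$, and no method divides it by more than $n^{7\gamma^2/4}$. The last proof also shows that about $n+\sigma^2/\varepsilon^2$ unbiased subgradients of variance $\sigma^2$ do not suffice for convex minimization.

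*2020 Mathematics Subject Classification.* 65K05, 90C25, 90C60, 68Q17.

*Key words and phrases.* Inexact evaluations, Inexact Restoration, accuracy schedules, cutting planes, oracle complexity.

## 1. Introduction

This paper concerns the problem

$$\text{Minimize } f(x)\ \text{ subject to } x\in\Omega, \tag{1}$$

where $\Omega$ is a convex body contained in the unit ball of $\mathbb R^n$ and $f$ is convex with Lipschitz constant $L$. Each time a method evaluates $f$ and a subgradient, it chooses an error bound $\delta$ and pays $\delta^{-\gamma}$, where $\gamma>0$ is fixed. For example, a discretization with error $h^p$ and cost $h^{-q}$ has $\gamma=q/p$. The sequence $\delta_0,\delta_1,\dots$ of chosen bounds is the *schedule*. If (1) is to be solved with tolerance $\varepsilon$, the *effort* of a run is

$$\sum_k(\varepsilon/\delta_k)^{\gamma}, \tag{2}$$

that is, its price measured in evaluations of accuracy $\varepsilon$. We write $\kappa=L/\varepsilon$.

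Birgin, Krejić, and Martínez [2], continuing [9], ask how much work should be invested in accurate evaluations. Classical schedules, such as those of retrospective approximation [16], are *monotone*: $\delta_{k+1}\le\delta_k$ for all $k$. The Inexact Restoration method of [2] adapts the schedule to its progress and repeatedly tries to return to cheap evaluations. Its savings are measured experimentally, in units analogous to (2). Bounds on the numbers of iterations and evaluations of such methods are given in [3]. Here we ask how large the savings can be for any method, and which features a method needs in order to obtain them.

The reference value is the effort $O(n\log\kappa)$ of the center-of-gravity method [14] with $\delta_k\equiv\varepsilon/6$. Optimal schedules for particular first-order methods were computed by Van Dessel and Glineur [19], and derivative-free methods with adjustable accuracy are studied in [18]. Multilevel randomization [4, 8] converts a hierarchy of approximations into a cheap estimator with small bias. With this device, Paing and Jacot [15] show that smooth convex problems require only bounded effort when $\gamma>2$. For $\gamma<2$ their bounds on the effort grow as a power of $1/\varepsilon$. Applied to the subgradient method, the same device gives an effort of about $\kappa^{2-\gamma}$. Thus, for $\gamma<2$ and large $\kappa$, we know of no earlier bound better than the reference value.

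Our results are collected in the following table. The lower bounds hold on the unit ball for $\kappa\ge n$ and $n$ sufficiently large. Constants depending on $\gamma$ are omitted, and

$$s(\gamma)=\min\Big\{\frac\gamma2,\ \frac{7\gamma^2}{4+8\gamma}\Big\}. \tag{3}$$

| Methods | Price exponent | Lower bound | Upper bound |
|---|---|---|---|
| monotone, possibly randomized | $\gamma>0$ | $n/\log n$ | $n\log\kappa$ |
| deterministic | $\gamma\le2$ | $n/\log n$ | $n\log\kappa$ |
| deterministic | $\gamma>2$ | $(n/\log n)^{2/\gamma}$ | $n\log\kappa$ |
| all | $\gamma\le2$ | $n^{1-s(\gamma)}/\log n$ | $n^{1-\gamma^2/4}\log^2n\,\log\kappa$ |
| all | $\gamma>2$ | | $\log^2 n\,\log\kappa$ |

Hence a power of the dimension can be saved for every $\gamma>0$, but only by returning to cheap evaluations after expensive ones, as proposed in [2]. For $\gamma\le2$ randomization is also necessary, and the optimal saving is $n^{\Theta(\gamma^2)}$. We determine its exponent within a factor of seven, but not exactly.

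The lower bound for arbitrary methods has a consequence for stochastic optimization. Marsden, O'Carroll, Sidford, and Zhang [11] study cutting-plane methods under isotropic noise. They raise the question whether $n+\sigma^2/\varepsilon^2$ unbiased subgradients suffice, up to logarithms, when the noise is only known to have variance $\sigma^2$. The answer is negative: for $\sigma=\varepsilon\sqrt n$ and $\kappa\ge n$, order $n^{9/8}/\log^2n$ are necessary (Corollary 4.3).

Section 2 states the model and the algorithm, which is analyzed in Section 3. The lower bounds are proved in Section 4. Section 5 discusses what remains open.

**Notation.** The Euclidean norm is $\|\cdot\|$, and $\|a\|_\Sigma=(a^T\Sigma a)^{1/2}$. The optimal value of (1) is $f^*$. A point $x\in\Omega$ with $f(x)\le f^*+\varepsilon$ is an *$\varepsilon$-solution*. We assume $n\ge2$ and $\kappa\ge2$.

## 2. An algorithm that lowers and restores the accuracy

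An *instance* consists of a function and an evaluation procedure with the following properties.

**Assumption A1.** *The function $f:\mathbb R^n\to\mathbb R$ is convex. For each $x\in\Omega$, a subgradient $g(x)$ with $\|g(x)\|\le L$ is fixed.*

**Assumption A2.** *An evaluation at $x\in\Omega$ with bound $\delta>0$ returns a number $\varphi(x,\delta)$ and a vector $v(x,\delta)$, which depend only on $(x,\delta)$ and satisfy*

$$|\varphi(x,\delta)-f(x)|\le\delta,\qquad \|v(x,\delta)-g(x)\|\le\delta .$$

A *method* knows $\Omega$, $L$, $\varepsilon$, and $\gamma$. It chooses points and bounds adaptively, possibly at random, and only evaluations are charged. It is *correct* if, on every instance, it stops almost surely and returns an $\varepsilon$-solution with probability at least $2/3$. Its *effort* is the supremum over instances of the expectation of (2).

The algorithm maintains a weight function on $\Omega$. It combines center-of-gravity cuts [14] with exponential weights. We start the weights from a Gaussian density, a choice known to reproduce gradient descent in the absence of constraints [7]. Step 3 uses the randomized multilevel estimator of [4, 8, 15].

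**Algorithm 2.1.** Let $\Lambda\in[1,\sqrt n]$ be given. Set $\eta=\Lambda\varepsilon$ and $\Delta_j=2^{-j}\eta\sqrt n$. Let $M$ be the least integer with $\Delta_M\le\varepsilon/48$, and define

$$\ell=\tfrac12+\log(48\kappa),\qquad \lambda=\frac{\varepsilon}{12(2048+9M)\eta^2},\qquad T=\Big\lceil\frac{12n\ell}{\lambda\varepsilon}\Big\rceil .$$

Set $w_0(x)=e^{-n\|x\|^2/2}\mathbf 1_\Omega(x)$ and $k\leftarrow0$.

**Step 1** (Cheap evaluation). Let $x_k$ and $\Sigma_k$ be the mean and covariance of the density proportional to $w_k$. Compute $v_k=v(x_k,\Delta_0)$. If $\|v_k\|_{\Sigma_k}\le32\eta$, go to Step 3.

**Step 2** (Restoration Phase). Compute $\tilde v_k=v(x_k,\eta)$ and define

$$w_{k+1}(x)=w_k(x)\,\mathbf 1\{\langle\tilde v_k,x-x_k\rangle\le3\eta\}.$$

Set $k\leftarrow k+1$ and go to Step 1.

**Step 3** (Optimization Phase). Draw $J\in\{0,\dots,M\}$ with $\mathbb P(J=j)=4^{-j}$ for $j\ge1$. Set $d_k=v_k$ if $J=0$, and otherwise set

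$$d_k=v_k+4^J\big(v(x_k,\Delta_J)-v(x_k,\Delta_{J-1})\big).$$

Define $w_{k+1}(x)=w_k(x)e^{-\lambda\langle d_k,x-x_k\rangle}$. If Step 3 has been executed $T$ times, stop and return the average $\hat x$ of the points at which it was executed. Otherwise, set $k\leftarrow k+1$ and go to Step 1.

**Remark.** As in [2], restoration means raising the accuracy. No merit function is used here. The Gaussian factor keeps $\Sigma_k$ small, so that the test of Step 1 can be decided with an error $\sqrt n$ times larger than the one required for a cut. The accurate evaluation is bought only when the cut is certain to remove a fixed fraction of the weight.

## 3. Complexity of the algorithm

We use three known facts.

- A density proportional to $e^{-n\|x\|^2/2}$ times a log-concave function has covariance at most $I/n$ [5].
- If $Z$ is a real log-concave variable with mean $0$ and variance $s^2>0$, then $\mathbb P(Z\ge0)\ge1/e$ and its density is at most $1/s$ [10, Section 5].
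- Such a variable satisfies $\mathbb EZ^3\le2s^3$ [6, Lemma 2].

**Lemma 3.1.** *Let $X$ have density proportional to $w_k$. For $a\neq0$, let $Z=\langle a,X-x_k\rangle$ and $s=\|a\|_{\Sigma_k}$. Then*

$$s\le\frac{\|a\|}{\sqrt n},\qquad \mathbb P(Z\le s/10)\le\frac34,\qquad \log\mathbb Ee^{Z}\le\frac{\|a\|^2}{2n}.$$

*If $s\le1/2$, then also $\log\mathbb Ee^Z\le s^2$.*

*Proof.* The first inequality is the covariance bound. The second holds because $1-1/e+1/10<3/4$.

Let $\psi(t)=\log\mathbb Ee^{tZ}$, so that $\psi(0)=\psi'(0)=0$. The derivatives $\psi''(t)$ and $\psi'''(t)$ are the second and third central moments of $Z$ under the density proportional to $w_k(x)e^{t\langle a,x\rangle}$. The quoted facts apply to this density. Hence $\psi''\le\|a\|^2/n$, which gives the third inequality.

Moreover, $\psi'''\le2(\psi'')^{3/2}$, so the derivative of $(\psi'')^{-1/2}$ is at least $-1$. For $s\le1/2$ and $t\in[0,1]$ we obtain $\psi''(t)\le s^2/(1-ts)^2$. Integrating twice, $\psi(1)\le-s-\log(1-s)\le s^2$. □

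Let $x^*$ solve (1), and define

$$Q=x^*+\frac1{48\kappa}(\Omega-x^*),\qquad Z_k=\int w_k(x)\,dx .$$

By Assumption A1, $f\le f^*+\varepsilon/24$ on $Q$. The next lemma describes one iteration. It shows in particular that $Z_k>0$, so that the iterates are well defined.

**Lemma 3.2.** *Step 2 does not change the weight on $Q$, and it gives $Z_{k+1}\le\frac34Z_k$. Step 3 gives*

$$\log\frac{Z_{k+1}}{Z_k}\le c_k:=2048\lambda^2\eta^2+\frac{\lambda^2}{n}\|d_k-v_k\|^2 .$$

*In Step 3, conditionally on the past,*

$$\mathbb Ec_k\le\lambda\varepsilon/12,\qquad\|\mathbb Ed_k-g(x_k)\|\le\varepsilon/48. \tag{4}$$

*Proof.* Consider Step 2. For $x\in Q$,

$$\langle\tilde v_k,x-x_k\rangle\le f(x)-f(x_k)+2\eta\le3\eta ,$$

so the weight on $Q$ is unchanged. Since $\|\tilde v_k-v_k\|\le2\eta\sqrt n$, Lemma 3.1 gives $\|\tilde v_k\|_{\Sigma_k}\ge32\eta-2\eta=30\eta$. By the same lemma, the cut retains at most $3/4$ of the weight.

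Consider Step 3, and let $X$ be as in Lemma 3.1. By the Cauchy–Schwarz inequality,

$$\log\frac{Z_{k+1}}{Z_k}\le\frac12\log\mathbb E_Xe^{-2\lambda\langle v_k,X-x_k\rangle}+\frac12\log\mathbb E_Xe^{-2\lambda\langle d_k-v_k,X-x_k\rangle}.$$

We have $2\lambda\|v_k\|_{\Sigma_k}\le64\lambda\eta\le1/2$, so Lemma 3.1 bounds the right-hand side by $c_k$. Furthermore,

$$\mathbb E\|d_k-v_k\|^2\le\sum_{j=1}^M4^j(3\Delta_j)^2=9Mn\eta^2 .$$

The first part of (4) follows from the definition of $\lambda$. The second holds because the sum defining $\mathbb Ed_k$ telescopes to $v(x_k,\Delta_M)$. □

The following theorem bounds the error and the number of restorations at the same time.

**Theorem 3.1.** *Under Assumptions A1 and A2, Algorithm 2.1 stops, and $\mathbb Ef(\hat x)\le f^*+\varepsilon/4$. The number $R$ of Restoration Phases satisfies $\mathbb ER\le14n\ell$.*

*Proof.* At any moment of the run, let $w$ be the weight, $Z$ its integral, $R$ the number of restorations so far, and $S$ the set of optimization iterations so far. Let $\bar x$ be the centroid of $Q$. Since no cut removes a point of $Q$, Jensen's inequality gives

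$$Z\ge\int_Qw\ge\operatorname{vol}(\Omega)\,e^{-n\ell}\exp\Big(\lambda\sum_{k\in S}\langle d_k,x_k-\bar x\rangle\Big).$$

As $Z_0\le\operatorname{vol}(\Omega)$, Lemma 3.2 yields

$$R\log\tfrac43+\lambda\sum_{k\in S}\langle d_k,x_k-\bar x\rangle\le n\ell+\sum_{k\in S}c_k. \tag{5}$$

The vectors $d_k$ are uniformly bounded and $|S|\le T$. Therefore $R$ is bounded, and the algorithm stops with $|S|=T$.

By (4) and convexity, the conditional expectation of $\langle d_k,x_k-\bar x\rangle$ is at least

$$f(x_k)-f(\bar x)-\varepsilon/24\ge f(x_k)-f^*-\varepsilon/12.$$

Take expectations in (5) at termination. Using (4) and $n\ell\le\lambda T\varepsilon/12$, we get

$$\mathbb ER\,\log\tfrac43+\lambda\,\mathbb E\sum_{k\in S}\big(f(x_k)-f^*\big)\le\frac{\lambda T\varepsilon}4 .$$

Both terms on the left are nonnegative. Convexity gives the bound on $\mathbb Ef(\hat x)$. The bound on $\mathbb ER$ follows from $\lambda T\varepsilon/4\le4n\ell$. □

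**Corollary 3.1.** *Algorithm 2.1 with $\Lambda=n^{\min\{\gamma,2\}/4}$ is correct. Its effort is $O(n^{1-\gamma^2/4}\log^2n\,\log\kappa)$ if $\gamma\le2$, and $O(\log^2n\,\log\kappa)$ if $\gamma>2$. The constants depend only on $\gamma$.*

*Proof.* Correctness follows from Markov's inequality. We have $M=O(\log n)$ and $T=O(n\ell M\Lambda^2)$. The iterations that end in Step 2 have expected total effort $O(n\ell\Lambda^{-\gamma})$. Each of the other $T$ iterations has expected effort at most

$$2\sum_{j=0}^M4^{-j}(\varepsilon/\Delta_j)^\gamma .$$

If $\gamma\le2$, every term of this sum is at most $(\Lambda\sqrt n)^{-\gamma}$. The effort is therefore

$$O\big(\ell\,n\Lambda^{-\gamma}+\ell M^2n^{1-\gamma/2}\Lambda^{2-\gamma}\big),$$

and both powers equal $n^{1-\gamma^2/4}$ when $\Lambda=n^{\gamma/4}$. If $\gamma>2$, then $\Delta_0=n\varepsilon$ and $\Delta_j\ge\varepsilon/96$. Every term is then at most $96^{\gamma-2}n^{-2}$, while $T=O(n^2\ell M)$. □

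## 4. Lower bounds

In this section $\Omega$ is the unit ball, and its points are written $z=(x,u)$. The letters $c$ and $C$ denote positive constants that depend at most on $\gamma$. Multiplying the function, the answers, the error bounds, and $\varepsilon$ by a common factor does not change the effort. We may therefore choose $\varepsilon$ as is convenient.

Each construction is a maximum of affine functions, called *pieces*. Except in Section 4.2, $g(z)$ is the gradient of the first active piece in a fixed order. There are two thresholds $\delta_*<L_*$, where $L_*$ bounds $|f|$ and $\|g\|$ on $\Omega$. An evaluation is

- *fine* if $\delta<\delta_*$, in which case it is answered exactly;
- *coarse* if $\delta_*\le\delta<L_*$;
- *void* if $\delta\ge L_*$, in which case the answer is $(0,0)$.

Void evaluations carry no information and will be ignored.

If a correct method has effort $E$, we may interrupt it before its effort exceeds $4E$. By Markov's inequality, it still succeeds on every instance with probability at least $5/12$. When estimating probabilities over a random instance, we fix the random choices of the method. We also use the following bound [1]: if $q$ is uniform on the unit sphere of $\mathbb R^p$ and $\|u\|\le1$, then

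$$\mathbb P(\langle q,u\rangle\ge t)\le e^{-pt^2/2}\qquad(t>0). \tag{6}$$

### 4.1. Monotone schedules

In the first construction, a fine evaluation is needed to reach the part of the problem that requires many evaluations.

**Theorem 4.1.** *Let $\gamma>0$, $\kappa\ge n$, and $n$ be sufficiently large. Every correct method whose schedule is always monotone has effort at least $cn/\log n$.*

*Proof.* Let $x\in\mathbb R^d$ and $u\in\mathbb R^p$, where $d=\lfloor n/2\rfloor$ and $p=n-d$. Choose $\tau\in\{-1,1\}^d$ and a unit vector $q\in\mathbb R^p$ uniformly and independently. Put $A=2\sqrt d$, $t=\langle q,u\rangle$, and

$$f(z)=-t+\max\Big\{0,\ A\|x\|_\infty-1,\ \max_i(-A\tau_ix_i)+8t-3\Big\}.$$

Take $\varepsilon=1/10$, $\delta_*=1$, and $L_*=A+8$.

We have $f(\tau/A,q/2)=-1/2$. Thus an $\varepsilon$-solution satisfies $t\ge2/5$ and $-A\tau_ix_i\le13/5-7t<0$ for all $i$. Its signs determine $\tau$.

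If $t<1/4$, the third entry of the maximum is smaller than the second. At such points, answer coarse evaluations with the value and the selected subgradient of

$$f_0(z)=\max\{0,A\|x\|_\infty-1\}.$$

Both errors are at most $1$. At the other points, answer coarse evaluations exactly.

Let $N=\lfloor d/(2\log_2(5d))\rfloor$ and suppose that $4E<10^{-\gamma}N$. The interrupted method makes at most $NL_*^\gamma$ coarse evaluations, followed by at most $N$ fine ones. Consider the coarse points that it would choose if the answers came from $f_0$. They are independent of $q$. By (6), all of them have $t<1/4$, except with probability at most $NL_*^\gamma e^{-p/32}$.

Outside this exceptional event, the coarse part of the run does not depend on $\tau$. Given $q$, a fine answer is determined by the active affine function, for which there are at most $5d$ possibilities. Hence at most $(5d)^{N+1}$ different points can be returned as $\tau$ varies. The probability of success is at most

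$$NL_*^\gamma e^{-p/32}+(5d)^{N+1}2^{-d}.$$

This tends to zero, a contradiction. □

### 4.2. Deterministic methods

In the second construction, the solution depends on the average of many small perturbations. A deterministic method must examine a fixed fraction of them.

**Theorem 4.2.** *Let $\gamma>0$, $\kappa\ge n$, and $n$ be sufficiently large. Every correct deterministic method has effort at least $c\,(n/\log n)^{\min\{1,2/\gamma\}}$.*

*Proof.* Let $k=\lceil(n/\log n)^{\min\{1,2/\gamma\}}\rceil$, $p=n-k$, and $A=20\sqrt k$. Let $x\in\mathbb R^k$, and denote by $\bar x$ the average of its coordinates. For $e_1,\dots,e_k$ in the unit ball $B$ of $\mathbb R^p$, define

$$f(z)=\max_jF_j(z),\qquad F_j(z)=A(x_j-\bar x)+\langle e_j,u\rangle .$$

Take $\varepsilon=1/100$, $\delta_*=1$, and $L_*=21\sqrt k$. A coarse answer consists of the value and gradient of $A(x_j-\bar x)$, where $j$ is the selected active index.

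Let $\bar e$ be the average of the $e_j$. Averaging the pieces gives $f(z)\ge\langle\bar e,u\rangle$. Equality holds when $x_j=-\langle e_j,u\rangle/A$, and then $\|x\|\le\|u\|/20$. Consequently,

$$f^*\le-\|\bar e\|+1/800. \tag{7}$$

We answer the evaluations while maintaining compact convex sets $K_j$, initially equal to $B$. Every choice of $e_j\in K_j$ will be consistent with the answers. Each $K_j$ is either *free*, meaning that it has positive volume, or a single point. Give each $K_j$ its uniform probability measure.

When a new point $z$ is evaluated, let $\theta$ be a median of $\max_jF_j(z)$ under the product measure. Some index $i$ satisfies $\mathbb P(F_i(z)\ge\theta)\ge1/(2k)$. Impose $F_i(z)\ge\theta$ on $K_i$ and $F_j(z)\le\theta$ on each other $K_j$, and select the index $i$ at $z$. The retained fractions of the sets have product at least $1/(4k)$. At a repeated point, keep the index already selected. If the evaluation is fine, also replace $K_i$ by one of its points and answer exactly.

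Suppose that the method stops after at most $k/4$ fine evaluations and at most

$$N=\frac{kp}{4\log_2(4k)}$$

non-void evaluations. The product of $\operatorname{vol}(K_j)/\operatorname{vol}(B)$ over the free sets is then at least $2^{-kp/4}$. Thus at least $k/2$ of the sets have volume ratio at least $2^{-p}$.

For a compact convex set $K$, let $\omega(K)=\mathbb E\max_{e\in K}\langle e,q\rangle$, with $q$ uniform on the unit sphere. Urysohn's inequality [17] states that

$$\omega(K)\ge(\operatorname{vol}K/\operatorname{vol}B)^{1/p}.$$

Hence $\bar K=\frac1k\sum_jK_j$ satisfies $\omega(\bar K)\ge1/4$.

Let $(\hat x,\hat u)$ be the returned point, and take a line through $0$ and $\hat u$. If all of $\bar K$ were within distance $1/6$ of this line, we would have $\omega(\bar K)\le p^{-1/2}+1/6<1/4$. We may therefore choose $e_j\in K_j$ so that $\bar e$ is farther than $1/6$ from the line. For this instance, (7) gives

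$$f(\hat x,\hat u)\ge-\sqrt{\|\bar e\|^2-1/36}\ge-\|\bar e\|+\frac1{72}>f^*+\varepsilon .$$

A correct method must therefore exceed one of the two counts on some instance. Its effort is at least

$$\min\{100^{-\gamma}k/4,\ (2100\sqrt k)^{-\gamma}N\}\ge ck .\qquad□$$

### 4.3. Arbitrary methods

We now show that a method with few fine evaluations must make many coarse ones. The function has a narrow valley $x=Wu$ whose orientation is absent from the coarse gradients. A method must find this valley in $m$ independent directions.

The construction combines Nemirovski's function [13] with a steep maximum-norm term. This combination, and the idea of forcing independent points near a hidden subspace, come from the memory lower bound of Marsden, Sharan, Sidford, and Valiant [12]. Here the subspace is concealed by evaluation errors, and memory is unlimited.

**Theorem 4.3.** *There are absolute constants $c,C>0$ with the following property. Let $\varepsilon>0$, let $n$ be sufficiently large, and let $m\ge1$ be an integer with $m^4\log n\le cn$. Then there are thresholds*

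$$\delta_*\le Cm^{7/2}\sqrt{\log n}\;\varepsilon,\qquad L_*\le900\,m^{3/2}\sqrt n\;\varepsilon,$$

*and a random instance with these thresholds, such that every method that makes at most*

$$N=\Big\lfloor\frac{mn}{10\log(12n)}\Big\rfloor$$

*non-void evaluations, at most $n/4$ of them fine, returns an $\varepsilon$-solution with probability at most $1/10$.*

To define the instance, set

$$b=\frac1{4\sqrt m},\qquad\varepsilon=\frac b2,\qquad\rho=\frac b{14m},\qquad p=\Big\lceil\frac{10m\log n}{\rho^2}\Big\rceil,\qquad d=n-p,$$

$$A=28m\sqrt d,\qquad\delta_*=56m\sqrt p,\qquad L_*=4A .$$

Since $p=O(m^4\log n)$, the thresholds satisfy the stated bounds. We choose $c$ so that $p\le n/2$.

Let $q_1,\dots,q_m$ be uniform unit vectors in $\mathbb R^p$. Let the rows $a_1,\dots,a_d$ of $W$ have distribution $\mathcal N(0,I_p/d)$. All these vectors are independent. For $z=(x,u)\in\mathbb R^d\times\mathbb R^p$, let $f(z)$ be the maximum of the pieces

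$$P_j(z)=\langle q_j,u\rangle-4\rho j\quad(j\le m),\qquad H_i^\pm(z)=\pm A(x_i-\langle a_i,u\rangle)-b\quad(i\le d).$$

If the selected piece is $H_i^\pm$, a coarse evaluation returns the value and gradient of $\pm Ax_i-b$. If it is $P_j$, the answer is exact.

Put $u^*=-2b\sum_jq_j$. Let $G$ be the event that

$$\|a_i\|\le2\sqrt{p/d}\ \text{ for all }i,\qquad|\langle q_j,q_l\rangle|\le\rho\ \text{ for }j\ne l,\qquad\|Wu^*\|^2\le2\|u^*\|^2 .$$

Gaussian concentration, (6), and Chebyshev's inequality give $\mathbb P(G)\to1$. This limit and those below are uniform in $m$.

On $G$, the coarse errors are at most $A\|a_i\|\le\delta_*$, and $|f|,\|g\|\le L_*$ on $\Omega$. Thus we have a valid instance. Moreover, $m\rho\le1/56$ implies $\|u^*\|^2\le1/3$ and $\langle q_j,u^*\rangle\le-b$. Hence $(Wu^*,u^*)\in\Omega$ and

$$f^*\le-b\quad\text{on }G. \tag{8}$$

The random instance of the theorem is this one conditioned on $G$. The next two lemmas use the unconditioned distribution. The *points of the run* are the points of the non-void evaluations, followed by the returned point. Points $z^j=(x^j,u^j)$, $j=1,\dots,m$, form a *chain* if, for every $j$,

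$$\operatorname{dist}\big(u^j,\operatorname{span}\{u^1,\dots,u^{j-1}\}\big)\ge2\rho,\qquad\|x^j-Wu^j\|_\infty\le b/A. \tag{9}$$

**Lemma 4.1.** *Outside an event whose probability tends to zero, a run that returns a point with $f\le-b/2$ contains a chain as a subsequence of its points.*

*Proof.* Let $f_s$ be the maximum of all the $H_i^\pm$ and of the $P_j$ with $j\le\min\{s,m\}$. Put $t_s=-(4s+3)\rho$. We define an auxiliary run with a counter $s$, initially $1$. When the method presents a point $z$, we test whether $s\le m$ and $f_s(z)\le t_s$. If so, we set $z^s=z$ and increase $s$ by one. We then answer according to the rules above, with $f_s$ in place of $f$.

Fix $j$. The points presented while the counter is smaller than $j$ depend only on $W,q_1,\dots,q_{j-1}$. So does the span $V_{j-1}$ of those of $u^1,\dots,u^{j-1}$ that are defined. Apply (6) to these points with $t=\rho$, and to an orthonormal basis of $V_{j-1}$ with $t=\rho/\sqrt m$. Except with probability at most $2m(N+1+m)n^{-5}$, the following hold for all $j$:

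(a) $|\langle q_j,u\rangle|\le\rho$ at every point presented while the counter is smaller than $j$;

(b) the projection of $q_j$ onto $V_{j-1}$ has norm at most $\rho$.

Assume (a) and (b), and let $z$ be presented with counter $s<m$. If the counter does not advance, then $f_s(z)>t_s\ge P_j(z)$ for all $j>s$. If it advances, then

$$P_{s+1}(z)\ge-(4s+5)\rho>t_{s+1}\ge P_j(z)\qquad(j>s+1).$$

In both cases the omitted pieces are inactive. The auxiliary run therefore coincides with the true run.

Suppose that the returned point has $f\le-b/2=-7m\rho\le t_m$. It cannot be presented with counter smaller than $m$, because (a) would give $P_m\ge-(4m+1)\rho>t_m$ there. Hence $z^1,\dots,z^m$ are all defined.

The inequality $f_j(z^j)\le t_j<0$ gives the second condition in (9). It also gives $\langle q_j,u^j\rangle\le-3\rho$. By (b), the component of $u^j$ in $V_{j-1}$ contributes at most $\rho$ in absolute value to this product. The orthogonal component thus has norm at least $2\rho$. □

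**Lemma 4.2.** *The probability that the points of the run contain a chain as a subsequence tends to zero.*

*Proof.* Fix $q_1,\dots,q_m$. Label each non-void evaluation by its selected piece and by whether it is fine. There are at most $6n$ labels. Consider a list of at most $N$ labels, at most $n/4$ of them fine, together with a choice of $m$ positions among the points of the run. The number of such pairs is at most

$$\sum_{k\le N}(6n)^k2^{k+1}\le(12n)^{N+1}.$$

Fix one pair. Let $I$ be the set of indices $i$ for which $H_i^+$ or $H_i^-$ occurs in a fine label. Then $|I|\le n/4\le d/2$. Replay the method, computing each answer from its prescribed label, whether or not that label is the true one. The points of the replay depend on $W$ only through the rows $a_i$ with $i\in I$.

Condition on these rows. We may assume that the replay produces the $m$ chosen points and that they satisfy the first condition in (9), since otherwise they do not form a chain. Let $i\notin I$. Given $\langle a_i,u^1\rangle,\dots,\langle a_i,u^{j-1}\rangle$, the variable $\langle a_i,u^j\rangle$ is normal with standard deviation at least $2\rho/\sqrt d$. It lies within $b/A$ of $x^j_i$ with conditional probability at most

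$$\frac{2b}{A}\cdot\frac{\sqrt d}{2\rho\sqrt{2\pi}}=\frac1{2\sqrt{2\pi}}<\frac1e .$$

The rows are independent. Thus the chosen points form a chain with probability at most $e^{-md/2}\le e^{-mn/4}$.

The true run coincides with the replay of its own labels. By the union bound, it contains a chain with probability at most

$$(12n)^{N+1}e^{-mn/4}\le12n\,e^{-3mn/20}.\qquad□$$

*Proof of Theorem 4.3.* By (8), on $G$ every $\varepsilon$-solution has $f\le-b/2$. By Lemmas 4.1 and 4.2, the probability of returning such a point tends to zero. Since $\mathbb P(G)\to1$, this remains true after conditioning on $G$. □

### 4.4. Consequences

**Corollary 4.1.** *Let $0<\gamma\le2$, $\kappa\ge n$, and $n$ be sufficiently large. Every correct method has effort at least $c\,n^{1-s(\gamma)}/\log n$, where $s(\gamma)$ is given by (3).*

*Proof.* For $m\le2n^{1/5}$, Theorem 4.3 applies and $L_*\le n\varepsilon$. The interrupted method succeeds with probability at least $5/12$, so it must be able to exceed one of the two counts in that theorem. Hence

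$$4E\ge\min\Big\{\frac n4\Big(\frac\varepsilon{\delta_*}\Big)^\gamma,\ N\Big(\frac\varepsilon{L_*}\Big)^\gamma\Big\}\ge\frac c{\log n}\min\big\{n\,m^{-7\gamma/2},\ n^{1-\gamma/2}m^{1-3\gamma/2}\big\}.$$

The choice $m=1$ gives the exponent $1-\gamma/2$. The choice $m=\lceil n^{\gamma/(2+4\gamma)}\rceil$ gives the exponent $1-7\gamma^2/(4+8\gamma)$. □

Algorithm 2.1 makes polynomially more evaluations than a cutting-plane method. The next corollary shows that every method that saves a power of $n$ must do so.

**Corollary 4.2.** *Let $\gamma>0$, $\kappa\ge n$, $1\le B\le n^{1/5}$, and $n$ be sufficiently large. A correct method that never makes more than $Bn$ evaluations has effort at least $c\,n(B\log n)^{-4\gamma}$.*

*Proof.* Take $m=\lceil11B\log(12n)\rceil$ in Theorem 4.3. Then $N\ge Bn$, $L_*\le n\varepsilon$, and $\delta_*\le C(B\log n)^4\varepsilon$. The interrupted method must be able to make more than $n/4$ fine evaluations. Thus $4E\ge(n/4)(\varepsilon/\delta_*)^\gamma$. □

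Finally, we replace Assumption A2 by unbiased noise.

**Corollary 4.3.** *Let $\kappa\ge n$, $\log n\le\sigma/\varepsilon\le n/\log n$, and $n$ be sufficiently large. Suppose that each query at $z$ returns a fresh random vector $\hat g$ with $\mathbb E\hat g=g(z)$ and $\mathbb E\|\hat g-g(z)\|^2\le\sigma^2$. Consider a method that returns an $\varepsilon$-solution with probability at least $2/3$, for every $f$ satisfying Assumption A1 and every such noise. In the worst case it makes at least*

$$c\,\frac{n}{\log^2n}\Big(\frac\sigma\varepsilon\Big)^{1/4}$$

*queries, where $c>0$ is an absolute constant.*

*Proof.* Take $m=\lfloor c_1(\sigma^2/(\varepsilon^2\log n))^{1/8}\rfloor$, with $c_1$ a small absolute constant. For large $n$, Theorem 4.3 applies, $L_*\le n\varepsilon$, and $m\delta_*^2\le\sigma^2$. On its random instance, answer a query at $z$ by

$$\hat g=v(z,\delta_*)+m\,\xi\,\big(g(z)-v(z,\delta_*)\big),$$

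where $\xi$ is a fresh Bernoulli variable with mean $1/m$. This vector is unbiased and has variance at most $m\delta_*^2$. It requires one coarse evaluation and, with probability $1/m$, a fine one.

A method with at most $N/2$ queries is thus simulated by at most $N$ evaluations. By Markov's inequality, more than $n/4$ of them are fine with probability at most $1/10$. By Theorem 4.3, the method succeeds with probability at most $1/5$. Hence more than $N/2$ queries are needed, which gives the bound. □

## 5. Concluding remarks

The freedom to lower the accuracy, which distinguishes the schedule of [2] from classical ones, is necessary for any polynomial worst-case saving in our model. Together with randomization, it is also sufficient, for every price exponent.

The exact exponent for $0<\gamma<2$ remains open. Up to logarithmic factors, the optimal saving lies between $n^{\gamma^2/4}$ and $n^{s(\gamma)}$. In particular, the saving $n^{\gamma/2}$, which $n$ evaluations of accuracy $\varepsilon\sqrt n$ would provide, is impossible for $\gamma<2/3$. The deterministic bounds for $\gamma>2$ do not match either.

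The results have two further limits. We count only the price of evaluations, and Algorithm 2.1 needs means and covariances of log-concave densities, which are expensive to compute. Also, the lower bounds use nonsmooth functions and worst-case errors. They do not exclude savings by deterministic rules on smooth sample averages, such as those observed in [2].
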